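# A Short Convergence Proof for Variance Reduction with Stochastic Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Hsieh (2018) proved that proximal SAGA contracts a Lyapunov function in expectation when its batch size is drawn at random. We give a simpler proof of their theorem, with the same Lyapunov function and for all of their admissible parameters. The proof rests on one observation: the error left by a stochastic step, before the proximal map is applied, is the gradient of a nonnegative smooth function. Its squared norm is therefore bounded by a multiple of the value of that function, and averaging this bound gives the required recursion. No interpolation inequality and no second-moment bound for the gradient estimator is needed. The argument also widens the range of parameters and improves the rate by a constant factor.

## 1 Introduction

We study the regularized finite-sum problem

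$$
w^*=\arg\min_{w\in\mathbb R^p}\big\{f(w)+g(w)\big\},\qquad f(w)=\frac1n\sum_{i=1}^n f_i(w), \tag{1}
$$

in which every $f_i$ is $L$-smooth and $\mu$-strongly convex, $0<\mu\le L$, and $g$ is proper, closed and convex. SAGA (Defazio et al., 2014) solves (1) at a linear rate by correcting each sampled gradient with a table of old gradients. Liu and Hsieh (2018) let the number of samples per step be random. Their main result, Theorem 3 of their paper, is a one-step contraction for any distribution of the batch size, and their choices of step size and batch size are derived from it.

Their proof follows that of Defazio et al. It expands the squared distance to $w^*$ and then uses three estimates:

1. An inequality that couples smoothness with strong convexity, now called the interpolation inequality, bounds the inner product.
2. Repeated variance decompositions and Young's inequality bound the second moment of the estimator, while retaining a negative term.
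3. A further consequence of strong convexity turns that negative term into a function value.

We show that all three can be removed if the square is never expanded. Our contributions are the following.

- We replace the three estimates by the elementary bound $\|\psi'\|^2\le 2M\psi$ for a nonnegative $M$-smooth function $\psi$. The earlier proof already needs this bound for the stored gradients. We apply it once more, to the step itself (Lemma 2).
- We obtain the theorem of Liu and Hsieh in full from a stronger statement that has no auxiliary parameter (Theorem 3). The only results quoted are two basic properties of the proximal map.
- We read off explicit rates. In particular, a suitable step size gives the contraction factor $1-1/(2L/\mu+n/\mathbb E|\mathcal B|)$, where $\mathbb E|\mathcal B|$ is the mean batch size.

**Related Work.** The closest arguments are those of Defazio et al. (2014) and Liu and Hsieh (2018). From the former we keep the Lyapunov function, the treatment of the proximal step, and the weight $c$ used in Section 3.2. The recursion for a table whose entries are refreshed with equal probability appears in Hofmann et al. (2015). Liu and Hsieh also use convexity of the squared norm to pass from a batch to a single sample.

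Short proofs of related statements are known. Hofmann et al. (2015) treat $g=0$ and step sizes below $1/(4L)$. Gorbunov et al. (2020) give a general proximal version of that argument, and Fareed and Lodhi (2026) give a recent exposition with step size $1/(6L)$. Zhu et al. (2026) obtain high-probability bounds by another route, and Qian et al. (2019) handle arbitrary sampling with other Lyapunov functions. These analyses do not use strong convexity of the individual $f_i$. Section 3.3 shows that the contraction proved here is false if only their average is strongly convex.

Lemma 1 is classical (see Nesterov, 2004), and Johnson and Zhang (2013) used it to control stochastic gradients. Mairal (2013) applies it to the gap between a surrogate and the objective, which is close in spirit to our Lemma 2. Combining $f$ with a quadratic is also a familiar device. Bauschke et al. (2017) start from the convexity of $\frac L2\|\cdot\|^2-f$. Zhou et al. (2020) simplify the analysis of accelerated methods by working with $f-\frac\mu2\|\cdot-w^*\|^2$ and the interpolation inequality of Taylor et al. (2017). We are not aware of an earlier analysis of SAGA that bounds the next error by viewing it as a gradient.

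## 2 Framework: Proximal SAGA with a Random Batch

The state at time $t$ consists of an iterate $w^t$ and points $\phi_1^t,\dots,\phi_n^t$ whose gradients $f_i'(\phi_i^t)$ are stored. The initial state is arbitrary. Fix a step size $\gamma>0$ and any distribution on $\{1,\dots,n\}$.

> **Algorithm 1** (one iteration; Liu and Hsieh, 2018)
>
> 1. Independently of the past, draw a size from the fixed distribution. Then draw $\mathcal B$ uniformly among the subsets of $\{1,\dots,n\}$ of that size.
> 2. Form the estimator
> $$G(w^t)=\frac1{|\mathcal B|}\sum_{i\in\mathcal B}\big(f_i'(w^t)-f_i'(\phi_i^t)\big)+\frac1n\sum_{j=1}^n f_j'(\phi_j^t).$$
> 3. Set $w^{t+1}=\mathsf{Prox}_{\gamma g}\big(w^t-\gamma G(w^t)\big)$.
> 4. Set $\phi_i^{t+1}=w^t$ for $i\in\mathcal B$, and $\phi_i^{t+1}=\phi_i^t$ otherwise.

Batches of size $1$ give SAGA, and batches of size $n$ give proximal gradient descent. A random mixture of the two is the SAGA++ method of Liu and Hsieh.

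Write $q=\mathbb E|\mathcal B|/n$. Conditioning on $|\mathcal B|$ shows that, for any fixed numbers $a_1,\dots,a_n$,

$$
\mathbb P(i\in\mathcal B)=q,\qquad \mathbb E\Big[\frac1{|\mathcal B|}\sum_{i\in\mathcal B}a_i\Big]=\frac1n\sum_{i=1}^n a_i. \tag{2}
$$

The proximal map is $\mathsf{Prox}_{\gamma g}(x)=\arg\min_y\{\gamma g(y)+\frac12\|y-x\|^2\}$. We use two standard facts about it (see Combettes and Wajs, 2005):

$$
\|\mathsf{Prox}_{\gamma g}(x)-\mathsf{Prox}_{\gamma g}(y)\|\le\|x-y\|,\qquad w^*=\mathsf{Prox}_{\gamma g}\big(w^*-\gamma f'(w^*)\big). \tag{3}
$$

## 3 Theoretical Analysis

Section 3.1 states the two lemmas and the main theorem, Section 3.2 derives explicit step sizes, and Section 3.3 examines the hypotheses. All proofs are in the appendix.

### 3.1 Contraction of the Lyapunov function

For a differentiable function $\psi$, let $D_\psi(y,x)=\psi(y)-\psi(x)-\langle\psi'(x),y-x\rangle$. Strong convexity and smoothness enter only through the bounds

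$$
\frac\mu2\|y-x\|^2\le D_{f_i}(y,x)\le\frac L2\|y-x\|^2\qquad\text{for all }x,y. \tag{4}
$$

In the notation of Liu and Hsieh, put

$$
f_i^\delta(w)=D_{f_i}(w,w^*),\qquad f^\delta=\frac1n\sum_{i=1}^n f_i^\delta,\qquad \bar H_t=\frac1n\sum_{i=1}^n f_i^\delta(\phi_i^t).
$$

These quantities are nonnegative by (4). We write $\mathbb E_t$ for expectation conditional on the history up to time $t$, and $\kappa=L/\mu$.

**Lemma 1.** *Let $\psi:\mathbb R^p\to[0,\infty)$ be differentiable and let $M>0$. If $D_\psi(y,x)\le\frac M2\|y-x\|^2$ for all $x,y$, then $\|\psi'(x)\|^2\le2M\psi(x)$ for all $x$.*

The function $f_i^\delta$ is nonnegative and differs from $f_i$ by an affine function. Lemma 1 therefore gives the usual bound

$$
\|f_i'(w)-f_i'(w^*)\|^2\le2Lf_i^\delta(w). \tag{5}
$$

Now observe that the gradient step $w-\gamma f_i'(w)$ is the gradient of $\frac12\|w\|^2-\gamma f_i(w)$. For this function the two sides of (4) exchange roles. Strong convexity of $f_i$ supplies the constant $M=1-\gamma\mu$, while smoothness of $f_i$ bounds the function from below. After a suitable affine term is added, Lemma 1 applies again.

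**Lemma 2.** *Let $0<\gamma<1/L$. For every $i$ and all $w,v\in\mathbb R^p$,*

$$
\begin{aligned}
&\big\|w-w^*-\gamma\big(f_i'(w)-f_i'(w^*)\big)+\gamma v\big\|^2\\
&\qquad\le(1-\gamma\mu)\Big[\|w-w^*\|^2-2\gamma f_i^\delta(w)+2\gamma\langle v,w-w^*\rangle+\frac{\gamma^2\|v\|^2}{1-\gamma L}\Big].
\end{aligned} \tag{6}
$$

The vector on the left of (6) is half the gradient in $w$ of the bracket on the right. In the application $v$ is a centered table error, so the inner product averages to zero and (5) controls the last term. This yields the main theorem, whose part (b) is Theorem 3 of Liu and Hsieh (2018).

**Theorem 3.** *Let $c,\gamma>0$, and define $\mathcal L_t=c\bar H_t+\|w^t-w^*\|^2$ along Algorithm 1.*

*(a) If $\gamma<1/L$ and $cq\le2\gamma(1-\gamma\mu)$, then $\mathbb E_t\mathcal L_{t+1}\le(1-\rho_*)\mathcal L_t$, where*

$$
\rho_*=\min\Big(q-\frac{2L\gamma^2}{c}\cdot\frac{1-\gamma\mu}{1-\gamma L},\ \gamma\mu\Big). \tag{7}
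$$

*(b) In particular, suppose that for some $\beta>0$*

$$
\gamma\le\min\Big(\frac1{(1+\beta)L},\ \sqrt{\frac{cq}{2(1+\beta^{-1})L}}\Big),\qquad 2\mu\beta\gamma^2+\frac{2(L-\mu)}L\gamma-cq\ge0. \tag{8}
$$

*Then $\mathbb E_t\mathcal L_{t+1}\le(1-\rho)\mathcal L_t$, where*

$$
\rho=\min\Big(q-\frac{2(1+\beta^{-1})L\gamma^2}{c},\ \gamma\mu\Big).
$$

### 3.2 Choice of step size and batch size

The rate (7) is best for the largest permitted weight, $c=2\gamma(1-\gamma\mu)/q$, which we use throughout this subsection. With this weight,

$$
\mathbb E\|w^t-w^*\|^2\le(1-\rho_*)^t\mathcal L_0,\qquad \rho_*=\min\Big(q\,\frac{1-2\gamma L}{1-\gamma L},\ \gamma\mu\Big). \tag{9}
$$

Every step size below $1/(2L)$ therefore gives linear convergence.

**Proposition 1 (Step size independent of $\mu$).** *For $\gamma=\frac1{3L}$, the bound (9) holds with $\rho_*=\min\big(\frac{\mathbb E|\mathcal B|}{2n},\frac1{3\kappa}\big)$.*

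**Proposition 2 (Step size tuned to the mean batch size).** *For $\gamma=\frac1{2L+\mu/q}$, the bound (9) holds with $\rho_*=\frac1{2\kappa+n/\mathbb E|\mathcal B|}$.*

For batches of size one, the corresponding rates of Defazio et al. (2014) are $\min(\frac1{4n},\frac1{3\kappa})$ and $\frac1{2\kappa+2n}$.

An iteration uses $\mathbb E|\mathcal B|$ gradients on average, so the work bound from Proposition 2 is proportional to $\mathbb E|\mathcal B|/\rho_*=n+2\kappa\,\mathbb E|\mathcal B|$. This is smallest for batches of size one, in agreement with Corollary 1 of Liu and Hsieh. As in their paper, this compares upper bounds.

### 3.3 The role of the hypotheses

**Proposition 3.**

*(a) If $cq>2\gamma(1-\gamma\mu)$, there is a problem satisfying (4) and a state at which $\mathbb E_t\mathcal L_{t+1}>(1-\gamma\mu)\mathcal L_t$.*

*(b) Theorem 3(b) becomes false if the $f_i$ are only assumed to be convex and $L$-smooth, with a $\mu$-strongly convex average.*

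By part (a), our condition on $c$ cannot be relaxed while keeping the factor $1-\gamma\mu$. By part (b), a one-step argument that uses only strong convexity of the average cannot give the full theorem, however its constants are tuned.

## 4 Conclusions and Discussions

The theorem of Liu and Hsieh follows from two applications of one elementary inequality, one to the stored gradients and one to the step. Like the interpolation inequality, Lemma 2 ultimately compares a lower quadratic model of $f_i$ with an upper one at a third point. The saving comes from letting the noisy step determine that point. The comparison then bounds the next squared error directly, and no gradient norms at the current iterate are left to cancel.

Like the original proof, ours credits a large batch only for refreshing the table faster. It does not use the reduction in variance from averaging within the batch, so we do not claim that the rates are optimal.

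## References

Bauschke, H. H., Bolte, J., and Teboulle, M. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. *Mathematics of Operations Research*, 42(2), 2017.

Combettes, P. L. and Wajs, V. R. Signal recovery by proximal forward-backward splitting. *Multiscale Modeling & Simulation*, 4(4), 2005.

Defazio, A., Bach, F., and Lacoste-Julien, S. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. In *NIPS*, 2014. arXiv:1407.0202.

Fareed, K. and Lodhi, A. Variance reduction note 6: The convergence of SAGA. arXiv:2611.33782, 2026.

Gorbunov, E., Hanzely, F., and Richtárik, P. A unified theory of SGD: Variance reduction, sampling, quantization and coordinate descent. In *AISTATS*, 2020. arXiv:1905.11261.

Hofmann, T., Lucchi, A., Lacoste-Julien, S., and McWilliams, B. Variance reduced stochastic gradient descent with neighbors. In *NIPS*, 2015. arXiv:1506.03662.

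Johnson, R. and Zhang, T. Accelerating stochastic gradient descent using predictive variance reduction. In *NIPS*, 2013.

Liu, X. and Hsieh, C.-J. Fast variance reduction method with stochastic batch size. In *ICML*, 2018. arXiv:1808.02169.

Mairal, J. Optimization with first-order surrogate functions. In *ICML*, 2013.

Nesterov, Y. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

Qian, X., Qu, Z., and Richtárik, P. SAGA with arbitrary sampling. In *ICML*, 2019. arXiv:1901.08669.

Taylor, A. B., Hendrickx, J. M., and Glineur, F. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 161, 2017.

Zhou, K., So, A. M.-C., and Cheng, J. Boosting first-order methods by shifting objective: New schemes with faster worst-case rates. In *NeurIPS*, 2020. arXiv:2005.12061.

Zhu, F., Heath, R. W., Jr., and Mitra, A. A short and unified convergence analysis of the SAG, SAGA, and IAG algorithms. arXiv:2602.05304, 2026.

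## A Appendix

Sections A.1–A.3 contain the whole proof of the main theorem.

### A.1 Proof of Lemma 1

At $y=x-\psi'(x)/M$, the hypotheses give $0\le\psi(y)\le\psi(x)-\frac1{2M}\|\psi'(x)\|^2$. ∎

### A.2 Proof of Lemma 2

Fix $i$ and $v$, and let $2\psi(w)$ denote the bracket in (6). Then (6) reads $\|\psi'(w)\|^2\le2(1-\gamma\mu)\psi(w)$, so it suffices to check the hypotheses of Lemma 1 with $M=1-\gamma\mu>0$.

The function $\psi$ equals $\frac12\|\cdot\|^2-\gamma f_i$ up to an affine term. By the lower bound in (4),

$$
D_\psi(y,x)=\tfrac12\|y-x\|^2-\gamma D_{f_i}(y,x)\le\tfrac{1-\gamma\mu}2\|y-x\|^2.
$$

By the upper bound in (4), $2f_i^\delta(w)\le L\|w-w^*\|^2$. Hence

$$
2\psi(w)\ge(1-\gamma L)\Big\|w-w^*+\frac{\gamma v}{1-\gamma L}\Big\|^2\ge0.\qquad∎
$$

### A.3 Proof of Theorem 3

**(a)** Let $u_i=f_i'(\phi_i^t)-f_i'(w^*)$ and $v_i=u_i-\frac1n\sum_ju_j$. Centering does not increase the mean square, so by (5),

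$$
\sum_{i=1}^nv_i=0,\qquad\frac1n\sum_{i=1}^n\|v_i\|^2\le\frac1n\sum_{i=1}^n\|u_i\|^2\le2L\bar H_t. \tag{A1}
$$

Put $z_i=w^t-w^*-\gamma\big(f_i'(w^t)-f_i'(w^*)\big)+\gamma v_i$. These vectors do not depend on $\mathcal B$, and the definition of $G$ gives

$$
\big(w^t-\gamma G(w^t)\big)-\big(w^*-\gamma f'(w^*)\big)=\frac1{|\mathcal B|}\sum_{i\in\mathcal B}z_i.
$$

We apply first (3), then convexity of $\|\cdot\|^2$ together with (2), and finally Lemma 2 together with (A1):

$$
\begin{aligned}
\mathbb E_t\|w^{t+1}-w^*\|^2&\le\mathbb E_t\Big\|\frac1{|\mathcal B|}\sum_{i\in\mathcal B}z_i\Big\|^2\le\frac1n\sum_{i=1}^n\|z_i\|^2\\
&\le(1-\gamma\mu)\Big[\|w^t-w^*\|^2-2\gamma f^\delta(w^t)+\frac{2L\gamma^2}{1-\gamma L}\bar H_t\Big].
\end{aligned} \tag{A2}
$$

Each $\phi_i^t$ is replaced by $w^t$ with probability $q$, so $\mathbb E_t\bar H_{t+1}=(1-q)\bar H_t+qf^\delta(w^t)$. Add $c$ times this identity to (A2). The nonnegative quantity $f^\delta(w^t)$ receives the coefficient $cq-2\gamma(1-\gamma\mu)\le0$ and can be dropped. What remains is

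$$
\mathbb E_t\mathcal L_{t+1}\le(1-\gamma\mu)\|w^t-w^*\|^2+\Big(1-q+\frac{2L\gamma^2}c\cdot\frac{1-\gamma\mu}{1-\gamma L}\Big)c\bar H_t\le(1-\rho_*)\mathcal L_t.
$$

**(b)** By (8), $(1+\beta)\gamma\le1/L$. Hence $\gamma<1/L$, and

$$
cq\le2\gamma\Big(1-\mu\Big(\frac1L-\beta\gamma\Big)\Big)\le2\gamma(1-\gamma\mu),\qquad\frac{1-\gamma\mu}{1-\gamma L}\le\frac1{1-\gamma L}\le1+\beta^{-1}.
$$

The first chain shows that part (a) applies, and the second shows that $\rho_*\ge\rho$. (The square-root condition in (8) serves only to make $\rho$ nonnegative.) ∎

### A.4 Proof of Propositions 1 and 2

Substituting $c=2\gamma(1-\gamma\mu)/q$ turns the first entry of (7) into $q-\frac{q\gamma L}{1-\gamma L}=q\frac{1-2\gamma L}{1-\gamma L}$. Iterating Theorem 3(a) and using $\|w^t-w^*\|^2\le\mathcal L_t$ gives (9).

For $\gamma=1/(3L)$, the two entries of the minimum in (9) are $q/2$ and $1/(3\kappa)$.

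For $\gamma=1/(2L+\mu/q)$, we have $q(1-2\gamma L)=\gamma\mu$. The first entry is then $\gamma\mu/(1-\gamma L)\ge\gamma\mu$, so $\rho_*=\gamma\mu=1/(2\kappa+1/q)$. ∎

### A.5 Proof of Proposition 3

In both examples $p=1$, $g=0$ and $w^*=0$. We start from $w^0=1$ and $\phi_i^0=0$ for all $i$, so $\mathcal L_0=1$.

**(a)** Take $f_i(w)=\mu w^2/2$ for all $i$. Then

$$
\mathbb E\mathcal L_1=(1-\gamma\mu)^2+\frac{cq\mu}2=1-\gamma\mu+\frac\mu2\big(cq-2\gamma(1-\gamma\mu)\big)>1-\gamma\mu.
$$

**(b)** Take $n=2$, $f_1(w)=w^2/2$, $f_2=0$, and batches of size one. Then $L=1$, $q=1/2$, and the average is strongly convex with $\mu=1/2$.

Choose $\beta=2$, $\gamma=1/3$ and $c=10/9$. The conditions (8) hold, since $\gamma=1/((1+\beta)L)$, $\gamma^2=\frac19\le\frac5{27}$, and $\frac29+\frac13-\frac59=0$. They give $\rho=\min(\frac15,\frac16)=\frac16$.

The pair $(w^1,\bar H_1)$ equals $(\frac23,\frac14)$ or $(1,0)$ with equal probability. Therefore

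$$
\mathbb E\mathcal L_1=\frac12\Big(\frac49+\frac{10}9\cdot\frac14\Big)+\frac12=\frac{31}{36}>\frac56=(1-\rho)\mathcal L_0.\qquad∎
$$
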